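\documentclass[reqno]{amsart}
\usepackage{amsfonts, amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\title[Frozen CMS particles with splitting]{On frozen Calogero-Moser-Sutherland particles with splitting and the Lee-Yang zeros of Dyson's hierarchical model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Frozen Calogero-Moser-Sutherland particles on the torus are the zeros of solutions of the inverse heat equation. We let these particles split repeatedly into $b$ copies, where the $n$-th splitting is followed by a motion of duration $\beta b^{-\alpha n}$ with $\alpha>1$. One initial particle gives the Lee-Yang zeros of Dyson's hierarchical Ising model. We determine the regularity of the limit distribution for all $\beta>0$. It is singular for $\alpha\ge2$ and has a H\"older continuous density for $\alpha<2$. On each compact interval where the density is positive, it is smooth, and the maximum modulus of its $k$-th derivative is $(k!)^{1/(2-\alpha)}$ up to factors exponential in $k$. For all $\alpha>1$, the free energy cannot be continued analytically through any point of the support. In particular, the hierarchical Ising model has no analytic metastable branch at any temperature with spontaneous magnetization.
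\end{abstract}

\maketitle

\section{Introduction}

Consider $N$ particles on the torus $\mathbb R/\pi\mathbb Z$ which move according to the ordinary differential equation (ODE)
\begin{equation}\label{ode}
x_j'(t)=\sum_{l:\>l\ne j}\cot(x_j(t)-x_l(t))\quad\quad(j=1,\ldots,N).
\end{equation}
Up to scaling, this is the freezing limit of the Calogero-Moser-Sutherland diffusion on the torus. Voit \cite[Section 6]{V} shows that (\ref{ode}) is uniquely solvable even if particles coincide at the start, and that all solutions tend to equally spaced configurations. He also relates the ODE to an inverse heat equation. In our coordinates the relation says that
\begin{equation}\label{heat}
H(t,z):=e^{N^2t/2}\prod_{j=1}^N\sin(z-x_j(t))\quad\text{satisfies}\quad H_t+\tfrac12H_{zz}=0.
\end{equation}

We study what remains of this relaxation when it is interrupted again and again by the birth of particles. Fix an integer $b\ge2$, real numbers $\alpha>1$ and $\beta>0$, and an arbitrary configuration of $N\ge1$ particles. In step $n\ge1$ we replace each particle by $b$ copies and then run the ODE for the time $t_n:=\beta b^{-\alpha n}$. By (\ref{heat}), the particles after $n$ steps are the zeros of $H_n$, where
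\begin{equation}\label{recursion}
H_0(z):=\prod_{j=1}^N\sin(z-x_j),\quad\quad H_n:=e^{-t_n\partial_z^2/2}\bigl(H_{n-1}^b\bigr).
\end{equation}
In particular, all zeros of $H_n$ are real. If we give the mass $b^{-n}$ to each of them, we obtain $\pi$-periodic measures which tend to some measure $\mu$. Moreover, on the upper half-plane $\mathbb H$,
\begin{equation}\label{def-g}
g(z):=-\lim_{n\to\infty}b^{-n}\frac{H_n'(z)}{H_n(z)}=\int_{[0,\pi[}\cot(x-z)\,d\mu(x).
\end{equation}

The main example is the \emph{Ising case} $H_0(z)=\cos z$. Here (\ref{recursion}) gives
$$H_n(z)=2^{-b^n}\sum_{\sigma\in\{\pm1\}^{b^n}}\exp\Bigl(\sum_{j=1}^n\frac{t_j}{2}\sum_{B\in\mathcal B_j}\Bigl(\sum_{l\in B}\sigma_l\Bigr)^2+iz\sum_{l=1}^{b^n}\sigma_l\Bigr),$$
where $\mathcal B_j$ is the partition of $\{1,\ldots,b^n\}$ into consecutive blocks of length $b^j$. This is the partition function of Dyson's hierarchical model \cite{D} at the inverse temperature $\beta$, with an interaction which decays like the hierarchical distance to the power $-\alpha$. The measure $\mu$ is the distribution of its Lee-Yang zeros \cite{LY}. The function $m(h):=-ig(ih)$ is the magnetization in the field $h>0$, i.e., the derivative of the free energy.

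Two questions about such measures are classical. Does $\mu$ have a density, and how smooth is it? Can the free energy be continued analytically through the zeros, as it can in mean-field theory, where the continuation describes metastable states? We answer both questions for (\ref{recursion}), for all $b$, all $\beta$, and all initial configurations:
\begin{enumerate}
\item[(1)] For all $\alpha>1$, the function $g$ has no analytic continuation from $\mathbb H$ to a neighborhood of any point of $\operatorname{supp}\mu$ (Theorem \ref{natural-boundary}).
\item[(2)] For $\alpha\ge2$, $\mu$ is singular (Theorem \ref{singular}). For $1<\alpha<2$, it has a H\"older continuous density $\rho$ (Theorem \ref{hoelder}).
\item[(3)] Let $1<\alpha<2$, and let $I$ be a compact interval of positive length on which $\rho>0$. Then the particles in $I$ become locally equally spaced (Theorem \ref{spacing}). Moreover, $\rho$ is smooth on $I$, and there are $c,C>0$ with
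\begin{equation}\label{two-sided}
c^k\,(k!)^{1/(2-\alpha)}\le\max_{x\in I}|\rho^{(k)}(x)|\le C^k\,(k!)^{1/(2-\alpha)}\quad\quad(k\ge1)
\end{equation}
(Theorem \ref{gevrey}).
\end{enumerate}

We compare this with earlier work. The droplet picture of Andreev \cite{A} and Fisher \cite{F} predicts that the free energy is smooth but not analytic at $h=0+$ below the critical temperature. Isakov \cite{I} proved this for the Ising model on $\mathbb Z^d$, $d\ge2$, at sufficiently low temperatures, where the derivatives grow like $(k!)^{d/(d-1)}$; see \cite{FP} for extensions. These results concern one point of the Lee-Yang locus. For a discussion of the other points on $\mathbb Z^2$ we refer to \cite{AJJMM}. At sufficiently low temperatures, the existence of a density and the locally equal spacing of the zeros follow from \cite{BBCKK}. For diamond lattices \cite{BLR} and Cayley trees \cite{CHJR}, the Lee-Yang measures were analyzed at all temperatures by means of rational maps in one or two variables. No such finite-dimensional reduction is used here. The reality of the zeros in (\ref{recursion}) is a well-known tool for the critical hierarchical model; see e.g.~\cite{HHW}. A single step with $b\to\infty$ is the Curie-Weiss model, whose zeros were studied via (\ref{heat}) by Kabluchko \cite{K}. To our knowledge, (1)--(3) are new for Dyson's model. They contain the non-continuation part of Isakov's theorem for this model in the whole coexistence region (Corollary \ref{isakov}).

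The proofs need no small parameter. The function in (\ref{def-g}) is the final value of a solution of a complex Burgers equation with vanishing viscosity. We estimate it along characteristics, a method which is standard for free convolutions and Dyson Brownian motions; see \cite{B, HL}. The main step is to localize (\ref{recursion}) in both time directions. Forward in time, this produces very good analytic approximations of $g$. Backward in time, it recovers $H_n$ from $g$, and it shows that a still better approximation would leave no room for the real zeros of $H_n$. The last argument is reminiscent of the proofs of gap theorems for power series by overconvergence.

Section 2 contains the Burgers equation, and Section 3 the localization. In Section 4 we prove the results for general $\alpha$ and for $\alpha\ge2$. Section 5 treats the case $\alpha<2$.

We write $D(z,r)$ for open discs and $\Omega^r$ for the open $r$-neighborhood of a set $\Omega\subset\mathbb C$. We put $\|f\|_\Omega:=\sup_\Omega|f|$ and $[f]_\Omega:=\inf_{c\in\mathbb C}\|f-c\|_\Omega$. The positive constants $c,C$ may change from line to line.

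\section{The torus case with splitting}

We first interpolate the recursion (\ref{recursion}). Put
$$\eps_n:=b^{-n},\quad q:=b^{1-\alpha},\quad\tau_n:=\beta q^n,\quad s_n:=\sum_{m>n}\tau_m,\quad a:=\frac{2-\alpha}{\alpha-1}.$$
Then
\begin{equation}\label{scales}
t_n=\eps_n\tau_n,\quad\tau_n=(1-q)s_{n-1},\quad s_n=qs_{n-1},\quad\eps_n=\mathrm{const}\cdot s_n^{1+a}.
\end{equation}
We use the remaining time $s$ as a parameter. For $n\ge1$ and $s\in[s_n,s_{n-1}[$ let $\eps(s):=\eps_n$ and
$$H^s:=e^{-\eps_n(s_{n-1}-s)\partial_z^2/2}\bigl(H_{n-1}^b\bigr).$$
For $s=s_0$ let $\eps(s):=1$ and $H^s:=H_0$. By (\ref{heat}), $H^s$ is a multiple of a product of sines with real zeros. Let $\mu^s$ be the measure on $\mathbb R$ with mass $\eps(s)$ in each zero, counted with multiplicity. It has mass $N$ per period. For $z\in\mathbb H$ put
$$G(s,z):=-\eps(s)\frac{\partial_zH^s(z)}{H^s(z)}=\int_{[0,\pi[}\cot(x-z)\,d\mu^s(x),\quad\quad g_n:=G(s_n,\cdot).$$
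A splitting does not change $\mu^s$, so $G$ is continuous in $s$. Moreover, $G(s,\cdot)$ maps $\mathbb H$ into $\mathbb H$, and $|G(s,z)|\le N\coth(\Im z)$.

\begin{lemma}\label{burgers-lemma}
For $s\notin\{s_0,s_1,\ldots\}$,
\begin{equation}\label{burgers}
G_s=-GG_z+\tfrac12\eps(s)G_{zz}.
\end{equation}
For $s\to0$, $G(s,\cdot)$ tends locally uniformly to a function $g=:G(0,\cdot)$, and $\mu^s$ tends vaguely to a measure $\mu=:\mu^0$ with (\ref{def-g}).
\end{lemma}

\begin{proof}
By (\ref{heat}), $L:=\log H$ satisfies $L_t=-\frac12(L_{zz}+L_z^2)$. Differentiation in $z$ and $dt=-\eps\,ds$ give (\ref{burgers}). By the bound on $G$ and Cauchy's estimate, the right hand side of (\ref{burgers}) is bounded on compact subsets of $\mathbb H$ uniformly in $s$. Hence $G(s,\cdot)$ converges. The $\mu^s$ have the same mass on the compact torus, and a measure on the torus is determined by the transform in (\ref{def-g}). Thus the $\mu^s$ converge as well.
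\end{proof}

Let $y:=\Im z>0$ and $M_k(s,z):=\int_{\mathbb R}|x-z|^{-k}d\mu^s(x)$. The partial fraction expansion of the cotangent gives $\Im G=yM_2$ and $G_z=\int_{\mathbb R}(x-z)^{-2}d\mu^s(x)$. With $|\sin3\theta|\le3|\sin\theta|$ we obtain
\begin{align}\label{herglotz}
&|G_z|\le M_2=\frac{\Im G}{y},\quad\quad|G_{zz}|\le\frac{2M_2}{y},\quad\quad M_2-\Re G_z=2y^2M_4,\\
&|G_{zzz}|\le6M_4,\quad\quad|\Im G_{zz}|\le6yM_4.\notag
\end{align}

\begin{lemma}\label{characteristics}
For each $z\in\mathbb H$, the ODE $Z'(s)=G(s,Z(s))$ with $Z(0)=z$ has a unique solution on $[0,s_0]$. The functions $V(s):=G(s,Z(s))$, $v:=\Im V$, and $y:=\Im Z$ are Lipschitz continuous, and almost everywhere
\begin{equation}\label{char-est}
y'=v>0,\quad\quad|V'|\le\eps v/y^2.
\end{equation}
\end{lemma}

\begin{proof}
As $y$ increases, $Z$ stays in a half-plane where $G$ and its $z$-derivatives are bounded. By (\ref{burgers}), $V'=\frac12\eps G_{zz}(s,Z)$, and (\ref{herglotz}) completes the proof.
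\end{proof}

We call $Z$ the characteristic with start in $z$.

\section{Localized heat equations}

For $\omega\in\{1,i\}$ and entire functions $F$ of exponential type,
$$e^{\omega^2t\partial_z^2/2}F(z)=\int_{\mathbb R}F(z+\omega\xi)\,p_t(\xi)\,d\xi\quad\text{with}\quad p_t(\xi):=\frac{e^{-\xi^2/(2t)}}{\sqrt{2\pi t}}.$$
The case $\omega=i$ is a step of (\ref{recursion}), and $\omega=1$ reverses this step. In order to apply these operators to functions which exist only locally, we truncate the integral. For parameters $\eps,\tau,\ell>0$ put $t:=\eps\tau$, $\Lambda:=\ell^2/t$, and
\begin{equation}\label{def-T}
T\psi(z):=\eps\log\int_{-\ell}^{\ell}e^{\psi(z+\omega\xi)/\eps}\,p_t(\xi)\,d\xi.
\end{equation}
We need $T\psi$ only up to an additive constant, so the branch of the logarithm is irrelevant. In this section all constants are absolute, and $\Omega\subset\mathbb C$ is open and convex.

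\begin{lemma}\label{one-step}
There are $c_1,C_1>0$ with the following property. Let $\psi$ be holomorphic on $\Omega^{2\ell}$ with
\begin{equation}\label{hyp}
|\psi'|\le\frac{\ell}{4\tau},\quad\quad|\psi''|\le K,\quad\quad\kappa:=K\tau+e^{-\Lambda/8}\le c_1.
\end{equation}
Then the integral in (\ref{def-T}) has no zeros in $\Omega$, and:
\begin{enumerate}
\item[\rm{(1)}] On $\Omega$ we have $|(T\psi)'-\psi'|\le4K\ell$ and
$$|(T\psi)'|\le(1+C_1\kappa)\|\psi'\|_{\Omega^{2\ell}},\quad\quad|(T\psi)''|\le(1+C_1\kappa)K.$$
\item[\rm{(2)}] If $\tilde\psi$ also satisfies (\ref{hyp}), then $[T\psi-T\tilde\psi]_\Omega\le(1+C_1\kappa)[\psi-\tilde\psi]_{\Omega^{2\ell}}$.
\item[\rm{(3)}] Assume that $e^{\psi/\eps}$ extends to an entire function $F$ of exponential type with zeros $z_j$. If $t\sum_j|w-z_j|^{-2}\le1-\theta$ for all $w\in\Omega^{2\ell}$ and some $\theta\in]0,1]$, then
$$\bigl\|e^{-T\psi/\eps}\cdot e^{\omega^2t\partial_z^2/2}F-1\bigr\|_\Omega\le C_1\theta^{-1/2}e^{-\theta\Lambda/8}.$$
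\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z\in\Omega$. The map $\xi\mapsto\tau\omega\psi'(z+\omega\xi)$ is a contraction of the disc $|\xi|\le\ell/4$. Let $\xi_0$ be its fixed point, $w:=z+\omega\xi_0$, and $\Psi:=\psi(w)-\xi_0^2/(2\tau)$. For $\xi=\xi_0+\zeta$ the integrand in (\ref{def-T}) equals
$$e^{\Psi/\eps}e^{R(\zeta)/\eps}p_t(\zeta)\quad\text{with}\quad R(\zeta):=\psi(w+\omega\zeta)-\psi(w)-\omega\zeta\psi'(w),$$
and $|R(\zeta)|/\eps\le K\tau|\zeta|^2/(2t)$. We integrate over the path $\Gamma$ which runs from $-\ell-\xi_0$ vertically to $\mathbb R$, then along $\mathbb R$, and then vertically to $\ell-\xi_0$. Let $d\nu:=e^{R(\zeta)/\eps}p_t(\zeta)\,d\zeta$ on $\Gamma$.

The vertical parts have length at most $\ell/4$, and there $\Re\zeta^2\ge\ell^2/2$ and $|\zeta|^2\le2\ell^2$. Their $|\nu|$-mass is thus at most $Ce^{-\Lambda/8}$. The horizontal part contains $[-3\ell/4,3\ell/4]$, and there $|e^{R/\eps}-1|\le e^{K\tau\zeta^2/(2t)}-1$. The integral of this bound against $p_t$ is $(1-K\tau)^{-1/2}-1$. For small $c_1$ we conclude that
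\begin{equation}\label{nu}
|\nu(\Gamma)-1|\le C\kappa\le\tfrac12,\quad\quad|\nu|(\Gamma)\le1+C\kappa,\quad\quad\int_\Gamma|\zeta|^2\,d|\nu|\le Ct.
\end{equation}
In particular, the integral in (\ref{def-T}) is $e^{\Psi/\eps}\nu(\Gamma)\ne0$.

For holomorphic $f$ let $\langle f\rangle$ be the mean of $f(z+\omega\xi)$ with respect to the normalized integrand in (\ref{def-T}). Then $\langle f\rangle=\nu(\Gamma)^{-1}\int_\Gamma f(w+\omega\zeta)\,d\nu$, and thus
\begin{equation}\label{mean}
|\langle f\rangle|\le(1+C\kappa)\|f\|_{D(z,2\ell)}.
\end{equation}
Differentiation of (\ref{def-T}) gives
$$(T\psi)'(z)=\langle\psi'\rangle,\quad(T\psi)''(z)=\langle\psi''\rangle+\eps^{-1}\bigl(\langle f^2\rangle-\langle f\rangle^2\bigr)\quad\text{with}\quad f:=\psi'-\psi'(w).$$
As $|f(w+\omega\zeta)|\le K|\zeta|$, the last term has modulus at most $CK^2\tau$ by (\ref{nu}). Now (\ref{mean}), applied to $\psi'-\psi'(z)$, $\psi'$, and $\psi''$, proves (1).

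The functions $\psi_u:=\psi+u(\tilde\psi-\psi)$ with $u\in[0,1]$ satisfy (\ref{hyp}), and $\partial_uT\psi_u=\langle\tilde\psi-\psi\rangle$ with the mean which belongs to $\psi_u$. As the means preserve constants, (\ref{mean}) yields (2).

For (3) we use Hadamard's factorization in the form
$$\frac{F(w+\omega\zeta)}{F(w)}e^{-\omega\zeta F'(w)/F(w)}=\prod_j(1+u_j)e^{-u_j},\quad\quad u_j:=\frac{\omega\zeta}{w-z_j}.$$
The left hand side is the entire extension of $e^{R/\eps}$. As $|(1+u)e^{-u}|\le e^{|u|^2/2}$, its modulus is at most $e^{(1-\theta)|\zeta|^2/(2t)}$. A shift of the contour gives $e^{\omega^2t\partial_z^2/2}F(z)=e^{\Psi/\eps}\int_{\mathbb R}e^{R/\eps}p_t\,d\zeta$. This integral differs from $\nu(\Gamma)$ by the vertical parts and by tails in $|\zeta|\ge3\ell/4$. The tails contribute at most $\theta^{-1/2}e^{-9\theta\Lambda/32}$, which proves (3).
\end{proof}

\begin{corollary}\label{iteration}
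There is $c_2>0$ with the following property. Let $T_1,\ldots,T_k$ be operators (\ref{def-T}) with parameters $\eps_j,\tau_j,\ell_j,\Lambda_j$, and put $\ell:=\sum_j\ell_j$. Let $\psi,\tilde\psi$ be holomorphic on $\Omega^{2\ell}$ with first and second derivatives bounded by $\delta$ and $K$ respectively, where
\begin{equation}\label{hyp-it}
\delta\le\min_j\frac{\ell_j}{8\tau_j},\quad\quad\sum_j\bigl(K\tau_j+e^{-\Lambda_j/8}\bigr)\le c_2.
\end{equation}
Then $S:=T_k\cdots T_1$ can be applied to both functions, $[S\psi-S\tilde\psi]_\Omega\le2[\psi-\tilde\psi]_{\Omega^{2\ell}}$, and on $\Omega$,
$$|(S\psi)'|\le2\delta,\quad\quad|(S\psi)''|\le2K,\quad\quad|(S\psi)'-\psi'|\le8K\ell.$$
\end{corollary}

\begin{proof}
For small $c_2$ we have $\prod_j(1+C_1(2K\tau_j+e^{-\Lambda_j/8}))\le2$. Hence, by induction, Lemma \ref{one-step} applies in each step and the bounds $2\delta$ and $2K$ persist. The remaining estimates follow by addition and multiplication.
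\end{proof}

\section{The general case}

Let $\alpha>1$ be arbitrary. We use the operators with $\omega=1$ to show that $g$ cannot be too close to a function which is holomorphic across the real axis and has a positive imaginary part there. Put
$$U(x_0,r):=\{z\in D(x_0,2r):\>\Im z>r/2\}.$$

\begin{proposition}\label{obstruction}
For each $\gamma\in\mathbb H$ there are $C_0,r_0>0$ such that for all $x_0\in\mathbb R$, $r\in]0,r_0]$, and all holomorphic functions $P$ on $D(x_0,3r)$ with $|P-\gamma|\le\frac14\Im\gamma$,
$$\|g-P\|_{U(x_0,r)}\ge\exp\bigl(-C_0\,r^{-\max(a,0)}\bigr).$$
\end{proposition}

\begin{proof}
By a translation we may assume $x_0=0$. Let $A$ be a large constant. The constants $c,C$ in this proof depend only on $\gamma,b,\alpha,\beta$ and not on $A$. Let $n$ be minimal with $r\ge A\max(\eps_n,\tau_n)$, and put $B:=r/\eps_n\ge A$. For small $r$ we have $n\ge1$ and thus $r\le CA\max(\eps_n,\tau_n)$. By (\ref{scales}), $B$ is then bounded by $r^{-\max(a,0)}$ times a constant which depends on $A$. It therefore suffices to derive a contradiction, for large $A$, from the assumption
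\begin{equation}\label{assumption}
\|g-P\|_{U(0,r)}\le e^{-AB}.
\end{equation}
Let $W$ be the square $|\Re z|,|\Im z|\le r$, and $\Sigma$ its upper side. Then $W^{r/2}\subset D(0,2r)$ and $\Sigma^{r/2}\subset U(0,r)$.

We first bound $g_m$ for $m\ge n$. By (\ref{assumption}), $|g(ir)|\le C$. Along the characteristic with start in $ir$ we have $\int_0^{s_n}\eps y^{-2}ds\le\eps_ns_n/r^2\le1$. Hence (\ref{char-est}) gives $|V(s)|\le C$ and $|Z(s)-ir|\le Cs_n<r/2$ for $s\le s_n$. Thus $|g_m|\le C$ at one point of $\Sigma^{r/2}$. The hyperbolic diameter of this set in $\mathbb H$ does not depend on $r$. The Schwarz-Pick lemma and (\ref{herglotz}) now yield
\begin{equation}\label{apriori}
|g_m|\le C,\quad\quad|g_m'|\le M_2(s_m,\cdot)\le C/r\quad\quad\text{on }\Sigma^{r/2}\quad(m\ge n).
\end{equation}

We next recover $H_n$ from $P$. On $\mathbb H$ let $\phi_m:=\eps_m\log H_m$. Then $\phi_m'=-g_m$, and by (\ref{recursion}),
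$$e^{\phi_{m-1}/\eps_m}=H_{m-1}^b=e^{t_m\partial_z^2/2}H_m.$$
For $m>n$ let $T_m$ be the operator (\ref{def-T}) with $\omega=1$ and the parameters $\eps_m$, $\tau_m$, and $\ell_m:=c_3rq^{(m-n)/2}$, where $c_3$ is determined by $\sum_{m>n}\ell_m=r/8$. Then
$$\frac{\ell_m}{\tau_m}\ge c_3A,\quad\quad\Lambda_m=\frac{c_3^2r^2}{\tau_n\eps_m}\ge c_3^2AB\,b^{m-n},\quad\quad\frac1r\sum_{m>n}\tau_m\le\frac CA.$$
For large $A$, condition (\ref{hyp-it}) thus holds for twice the bounds in (\ref{apriori}). It also holds for a primitive $\Pi$ of $-P$ on $W^{r/2}$, where $|P'|\le\Im\gamma/(4r)$.

For $F=H_m$, the expression $t\sum_j|w-z_j|^{-2}$ in Lemma \ref{one-step}(3) is $\tau_mM_2(s_m,w)\le1/2$. Therefore
$$[T_m\phi_m-\phi_{m-1}]_{\Sigma^{r/2-2\ell_m}}\le C\eps_me^{-\Lambda_m/16}.$$
Let $S_m:=T_{n+1}\cdots T_m$, and let $S_n$ be the identity. We apply Corollary \ref{iteration} to $S_{m-1}$ and the two functions in the last estimate. Summation over $m$ gives
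$$[S_m\phi_m-\phi_n]_{\Sigma^{r/4}}\le C\eps_ne^{-cAB}\quad\quad(m>n).$$
As $g_m\to g$, (\ref{assumption}) implies $[\phi_m-\Pi]_{\Sigma^{r/2}}\le Cre^{-AB}=C\eps_nBe^{-AB}$ for some large $m$. For this $m$ let $\chi:=S_m\Pi$. By Corollary \ref{iteration}, $\chi$ is holomorphic on the whole set $W^{r/4}$, and $|\chi'+P|\le\frac14\Im\gamma$ there. After adding a constant to $\chi$ we thus have, for large $A$,
\begin{equation}\label{chi}
|\chi'+\gamma|\le\tfrac12\Im\gamma\quad\text{on }W,\quad\quad|\chi-\phi_n|\le\eps_ne^{-cAB}\quad\text{on }\Sigma.
\end{equation}

Finally, consider $E:=H_ne^{-\chi/\eps_n}$, which is holomorphic near $W$. By (\ref{chi}), $|E-1|\le2e^{-cAB}$ on $\Sigma$. As $H_n$ is a multiple of a product of sines with real zeros, $|H_n(x+iy)|$ is an increasing function of $|y|$. This and $|\chi'|\le2|\gamma|$ give $|E|\le3e^{4|\gamma|B}$ on $W$. The harmonic measure of $\Sigma$ in $W$ at the points $\pm ir/2$ is bounded below by an absolute constant. Hence the two-constants theorem shows that $|E(\pm ir/2)-1|\le1/2$ for large $A$. As $|H_n(ir/2)|=|H_n(-ir/2)|$, we obtain
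$$\log3\ge\frac{\Re\bigl(\chi(ir/2)-\chi(-ir/2)\bigr)}{\eps_n}=\frac1{\eps_n}\int_{-r/2}^{r/2}\Re\bigl(i\chi'(iy)\bigr)dy\ge\frac B2\Im\gamma.$$
This is false for large $A$.
\end{proof}

Proposition \ref{obstruction} has two immediate consequences.

\begin{theorem}\label{natural-boundary}
Let $\alpha>1$ and $x_0\in\operatorname{supp}\mu$. Then there is no holomorphic function on a disc $D$ around $x_0$ which agrees with $g$ on $D\cap\mathbb H$.
\end{theorem}

\begin{proof}
Assume that $P$ is such a function. By Stieltjes inversion, $\mu$ has the density $\pi^{-1}\Im P$ on $D\cap\mathbb R$. As $x_0\in\operatorname{supp}\mu$, there is $x_1\in D\cap\mathbb R$ with $\gamma:=P(x_1)\in\mathbb H$. For small $r$, Proposition \ref{obstruction} applies at $x_1$ and contradicts $g=P$.
\end{proof}

\begin{theorem}\label{singular}
For $\alpha\ge2$, $\mu$ is singular with respect to the Lebesgue measure.
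\end{theorem}

\begin{proof}
By Fatou's theorem, $g$ has finite nontangential limits almost everywhere. Their imaginary part is $\pi$ times the density of the absolutely continuous part of $\mu$. If this part is nontrivial, then $g$ has a nontangential limit $\gamma\in\mathbb H$ at some $x_0$. Hence $\|g-\gamma\|_{U(x_0,r)}\to0$ for $r\to0$. As $a\le0$, this contradicts Proposition \ref{obstruction} for $P=\gamma$.
\end{proof}

\section{The case $\alpha<2$}

From now on let $1<\alpha<2$. Then $a>0$, $1+1/a=1/(2-\alpha)$, and $\eps(s)\le Cs^{1+a}$. This decay keeps $G$ almost constant on characteristics.

\begin{lemma}\label{almost-constant}
The function $\Im g$ is bounded on $\mathbb H$. Moreover, there are $c_0,C>0$ with the following property. Let $z\in\mathbb H$, $v_0:=\Im g(z)$, and $s_*:=c_0v_0^{2/a}$. Then $s_*\le s_0$, and along the characteristic with start in $z$, for $s\le s_*$,
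$$\frac{v_0}2\le v(s)\le2v_0,\quad\quad\int_0^s\frac{\eps}{y^2}\le\frac12,\quad\quad|V(s)-g(z)|\le\frac{Cs^a}{v_0}.$$
\end{lemma}

\begin{proof}
As long as $v\ge v_0/2$, we have $y(s)\ge v_0s/2$, and thus by (\ref{char-est}),
$$\Bigl|\log\frac{v(s)}{v_0}\Bigr|\le\int_0^s\frac{\eps}{y^2}\le\frac{Cs^a}{v_0^2}.$$
For small $c_0$ this is at most $1/2$ for $s\le\min(s_*,s_0)$. By continuity and (\ref{char-est}), the three estimates hold for these $s$. If $s_*\ge s_0$, then $v_0/2\le v(s_0)\le N\coth(v_0s_0/2)$. Hence $v_0$ is bounded in all cases, and we achieve $s_*\le s_0$ by decreasing $c_0$.
\end{proof}

\begin{theorem}\label{hoelder}
For $1<\alpha<2$, $g$ has a H\"older continuous extension to $\mathbb H\cup\mathbb R$. In particular, $\mu$ has the H\"older continuous density $\rho=\pi^{-1}\Im g$.
\end{theorem}

\begin{proof}
Let $z\in\mathbb H$ with $y_0:=\Im z\le1$. We evaluate $G_z$, $M_2$, and $M_4$ along the characteristic with start in $z$. By (\ref{burgers}) and $M_2=v/y$,
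$$\frac{d}{ds}G_z=-G_z^2+\frac\eps2G_{zzz},\quad\quad\frac{d}{ds}M_2=-M_2^2+\frac{\eps}{2y}\Im G_{zz}.$$
By (\ref{herglotz}), both terms with $\eps$ have modulus at most $3\eps M_4\le\frac32\eps y^{-2}|M_2-G_z|$. Hence $u:=G_z/(M_2-G_z)$ satisfies
$$|u'-M_2u|\le\frac{3\eps}{2y^2}\bigl(|1+u|+|u|\bigr)\le\frac{3\eps}{y^2}(1+|u|).$$
As $M_2=y'/y$, this means $|(u/y)'|\le3\eps y^{-2}|u/y|+3\eps y^{-3}$. Gronwall's lemma and Lemma \ref{almost-constant} yield
\begin{equation}\label{gronwall}
\frac{|u(0)|}{y_0}\le C\frac{|u(s_*)|}{y(s_*)}+C\int_0^{s_*}\frac{\eps}{y^3}\,ds.
\end{equation}
As $y(s_*)$ is bounded and $\mu^s$ has mass $N$ per period, $M_4\ge c$ at $s_*$. Thus, at $s_*$,
$$\frac{|u|}{y}\le\frac{v}{2y^4M_4}\le Cv_0(v_0s_*)^{-4}.$$
Let $\theta:=\frac12\min(a,1)$. Then $y^{-3}\le y_0^{\theta-1}(v_0s/2)^{-2-\theta}$, so the integral in (\ref{gronwall}) is at most $Cy_0^{\theta-1}v_0^{-2-\theta}$. As $|g'(z)|\le2v_0|u(0)|/y_0$, we find some $L>0$ with
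$$|g'(z)|\le Cv_0^{-L}y_0^{\theta-1}.$$
We multiply this by the $L$-th power of $|g'(z)|\le v_0/y_0$ and obtain $|g'(z)|\le Cy_0^{\theta/(L+1)-1}$. By the Hardy-Littlewood criterion, $g$ is H\"older continuous up to $\mathbb R$.
\end{proof}

\begin{lemma}\label{flat}
Let $x_0\in\mathbb R$ with $\rho(x_0)>0$. Then $G(s,x+s\zeta)\to g(x_0)$ for real $x\to x_0$ and $s\downarrow0$, locally uniformly in $\zeta\in\mathbb H$.
\end{lemma}

\begin{proof}
Let $\gamma:=g(x_0)$, $x_j\to x_0$, $\sigma_j\downarrow0$, and $f_j(\zeta):=G(\sigma_j,x_j+\sigma_j\zeta)$. Fix $\zeta\in\mathbb H$ and take the characteristics with start in $x_j+\sigma_j\zeta$. By Theorem \ref{hoelder} and Lemma \ref{almost-constant}, $\sup_{s\le\sigma_j}|V(s)-\gamma|\to0$. Hence $Z(\sigma_j)=x_j+\sigma_j\zeta_j$ with $\zeta_j\to\zeta+\gamma$ and $f_j(\zeta_j)\to\gamma$. The maps $f_j:\mathbb H\to\mathbb H$ form a normal family. Each limit function equals $\gamma$ on $\gamma+\mathbb H$, and thus on $\mathbb H$.
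\end{proof}

We now show that the equally spaced configurations, which attract all solutions of (\ref{ode}), still describe the particles locally.

\begin{theorem}\label{spacing}
Let $1<\alpha<2$ and $\rho(x_0)>0$. If $x_n<\tilde x_n$ are consecutive zeros of $H_n$ with $x_n\to x_0$, then $b^n(\tilde x_n-x_n)\to1/\rho(x_0)$.
\end{theorem}

\begin{proof}
Let $\gamma:=g(x_0)$, and write $x,\eps,\tau,t$ for $x_n,\eps_n,\tau_n,t_n$. Notice that $\eps/\tau\to0$. By Lemma \ref{flat} and (\ref{scales}), $g_{n-1}(x+\tau\zeta)\to\gamma$ locally uniformly on $\mathbb H$. By Hurwitz's theorem there is $w=x+\tau(\gamma+o(1))$ with $w=x+\tau g_{n-1}(w)$. Let $\eta:=\Im w$. We have
$$H_n(z)=\int_{\mathbb R}H_{n-1}(w+i\xi)^b\,e^{(w+i\xi-z)^2/(2t)}\frac{d\xi}{\sqrt{2\pi t}}=J(z)+\overline{J(\bar z)},$$
where $J$ is the integral over $\xi>-\eta$. With a constant $d_n\ne0$,
\begin{equation}\label{saddle}
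J(x+\eps\zeta)=d_n\int_{-\eta}^\infty e^{\Phi(\xi)/\eps}\exp\Bigl(-\zeta\Bigl(g_{n-1}(w)+\frac{i\xi}\tau\Bigr)+\frac{\eps\zeta^2}{2\tau}\Bigr)\frac{d\xi}{\sqrt{2\pi t}},
\end{equation}
where $\Phi(0)=0$ and $\Phi'(\xi)=-i(g_{n-1}(w+i\xi)-g_{n-1}(w))-\xi/\tau$.

For $|\xi|\le\eta/2$, Cauchy's estimate gives $g_{n-1}'(w+i\xi)=o(1/\tau)$, and thus $\Phi(\xi)=-(1+o(1))\xi^2/(2\tau)$. For all $\xi>-\eta$,
$$\Re\Phi'(\xi)=(\eta+\xi)\bigl(M_2(s_{n-1},w+i\xi)-1/\tau\bigr).$$
Here $M_2$ decreases in $\xi$. It equals $1/\tau$ at $\xi=0$ and $(\frac23+o(1))/\tau$ at $\xi=\eta/2$. Hence, for large $n$, $\Re\Phi$ increases on $]-\eta,0]$, and $\Re\Phi'(\xi)\le-\xi/(4\tau)$ for $\xi\ge\eta/2$. Together this gives $\Re\Phi(\xi)\le-c\xi^2/\tau$ for all $\xi>-\eta$.

We substitute $\xi=\sqrt t\,\xi'$ in (\ref{saddle}). By dominated convergence the integral tends to $e^{-\gamma\zeta}$, locally uniformly in $\zeta\in\mathbb C$. Therefore
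$$\frac{H_n(x+\eps\zeta)}{2|d_n|}=e^{-\zeta\Re\gamma}\cos\bigl(\pi\rho(x_0)\zeta-\arg d_n\bigr)+o(1).$$
The claim follows from Hurwitz's theorem along subsequences on which $\arg d_n$ converges.
\end{proof}

We next use the operators of Section 3 with $\omega=i$.

\begin{proposition}\label{upper}
On the open set $\{\rho>0\}\subset\mathbb R$, the function $g$ is smooth. On each compact subset, $|g^{(k)}|\le C^k(k!)^{1+1/a}$ for some $C$ and all $k\ge1$.
\end{proposition}

\begin{proof}
It suffices to work near a point $x_0$ with $\gamma:=g(x_0)\in\mathbb H$. We pass to a moving frame and put
$$F_n(z):=e^{\gamma z/\eps_n}H_n(z+s_n\gamma),\quad\quad\psi_n:=\eps_n\log F_n\quad\text{for }\Im z>-s_n\Im\gamma.$$
Then $\psi_n'(z)=\gamma-g_n(z+s_n\gamma)$. The identity
$$e^{-t\partial_z^2/2}\bigl(e^{dz}f\bigr)(z)=e^{dz-td^2/2}\bigl(e^{-t\partial_z^2/2}f\bigr)(z-td)$$
with $d=\gamma/\eps_n$ shows that $F_n$ is a constant multiple of $e^{-t_n\partial_z^2/2}F_{n-1}^b$, where $F_{n-1}^b=e^{\psi_{n-1}/\eps_n}$.

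Let $\lambda:=\frac q8\Im\gamma$ and $\delta:=\lambda\min(1/16,c_2/4)$. Let $T_n$ be the operator (\ref{def-T}) with $\omega=i$ and the parameters $\eps_n$, $\tau_n$, and $\ell_n:=\lambda\tau_n$. By (\ref{scales}), $\Lambda_n$ is a constant multiple of $s_n^{-a}$. By Lemma \ref{flat} there are $n_0$ and a compact interval $I\subset\{\rho>0\}$ around $x_0$ with $|\psi_n'|\le\delta$ on $I^{4\lambda s_n}$ for $n\ge n_0$. Hence
$$|\psi_n'|\le\delta,\quad\quad|\psi_n''|\le\frac{\delta}{\lambda s_n}\quad\quad\text{on }\Omega_n:=I^{3\lambda s_n}.$$
We increase $n_0$ such that $\sum_{m>n_0}e^{-\Lambda_m/8}\le c_2/2$. Then (\ref{hyp-it}) holds for $T_{n+1},\ldots,T_m$ and twice these bounds whenever $m>n\ge n_0$. Thus $(T_m\cdots T_{n+1}\psi_n)'$ exists on $I^{\lambda s_n}$. By Lemma \ref{one-step}(1), the step $m$ changes this derivative by at most $8\delta\tau_m/s_n$. It therefore tends uniformly to a holomorphic function $h_n$ on $I^{\lambda s_n}$ with $|h_n|\le2\delta$.

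We claim that $h_n(x)\to\gamma-g(x)$ for $x\in I$. In fact, Lemma \ref{flat} at the point $x$ gives $\psi_n'(x)\to\gamma-g(x)$ and $\psi_n''=o(1/s_n)$ on $D(x,3\lambda s_n)$. Corollary \ref{iteration} on this disc then gives $h_n(x)-\psi_n'(x)\to0$.

We now compare $h_n$ and $h_{n-1}$ for $n>n_0$. For $F=F_{n-1}^b$ and $w\in\Omega_{n-1}$, the expression $t\sum_j|w-z_j|^{-2}$ in Lemma \ref{one-step}(3) equals
$$\tau_nM_2(s_{n-1},w+s_{n-1}\gamma)\le(1-q)\frac{\Im\gamma+\lambda}{\Im\gamma-3\lambda}\le1-\frac q2.$$
Hence $[\psi_n-T_n\psi_{n-1}]_{\Omega_n}\le Ce^{-cs_n^{-a}}$ if $n_0$ is large. We apply Corollary \ref{iteration} to $T_m\cdots T_{n+1}$ and these two functions, use Cauchy's estimate, and let $m\to\infty$. This gives
$$\|h_n^{(k)}-h_{n-1}^{(k)}\|_I\le C(k+1)!\,(\lambda s_n)^{-k-1}e^{-cs_n^{-a}}\quad\quad(k\ge0).$$
As $\sup_{s>0}s^{-k-1}e^{-cs^{-a}/2}\le C^{k+1}(k!)^{1/a}$, the sum of these bounds over $n$ is at most $C^{k+1}(k!)^{1+1/a}$. The proposition now follows from the representation $\gamma-g=h_{n_0}+\sum_{n>n_0}(h_n-h_{n-1})$ on $I$.
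\end{proof}

The Cauchy integral of a smooth density is smooth up to the boundary. Hence $g$ is smooth on $\mathbb H\cup\{\rho>0\}$, and the derivatives in Proposition \ref{upper} are the boundary values of the complex derivatives. Propositions \ref{obstruction} and \ref{upper} together determine their growth.

\begin{theorem}\label{gevrey}
Let $1<\alpha<2$, and let $I\subset\{\rho>0\}$ be a compact interval of positive length. Then $\rho$ is smooth on $I$, and (\ref{two-sided}) holds with suitable $c,C>0$.
\end{theorem}

\begin{proof}
Only the lower bound remains. After translating and shrinking $I$ we may assume $I=[-r_1,r_1]$ with $r_1<1$. Let $\gamma:=g(0)$, let $k$ be large, and put $M:=\max(1,\|\rho^{(k)}\|_I/k!)$. The constants below do not depend on $k$.

Let $Q$ be the Taylor polynomial of $\rho$ at $0$ of degree $k-1$. Then $|\rho(x)-Q(x)|\le M|x|^k$ and $|Q|\le CM$ on $I$. By Bernstein's inequality on the growth of polynomials, $|Q(z)|\le3^kCM$ for $|z|\le r_1$. On $\mathbb H$ we write $g=f_1+f_2$ with
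$$f_1(z):=\int_I\frac{\rho(x)-Q(x)}{x-z}\,dx.$$
The function $f_2$ is the sum of $\int_IQ(x)(x-z)^{-1}dx$ and a function which is holomorphic on $D(0,r_1)$ and independent of $k$. We replace $I$ in this integral by the lower half circle. This extends $f_2$ holomorphically to $D(0,r_1/2)$ with $|f_2|\le C^kM$. For $f_1$ we use
$$\frac1{x-z}=\sum_{j=0}^{k-2}\frac{z^j}{x^{j+1}}+\frac{z^{k-1}}{x^{k-1}(x-z)}$$
and the fact that $|x|\le5|x-z|$ for $|z|\le4\Im z$. Together with the Taylor expansion of $f_2$ we obtain a polynomial $P$ of degree at most $k-2$ with
\begin{equation}\label{taylor}
|g(z)-P(z)|\le C^kM|z|^{k-1}\quad\quad\text{for }|z|\le\min(4\Im z,\,r_1/4).
\end{equation}

By (\ref{taylor}), $P$ is the Taylor polynomial of $g$ at $0$. Hence $P(0)=\gamma$, and by Proposition \ref{upper} its $j$-th coefficient has modulus at most $(Ck^{1/a})^j$ for $j\ge1$. For a small constant $c_4>0$ and $r:=c_4k^{-1/a}$ we thus have $|P-\gamma|\le\frac14\Im\gamma$ on $D(0,3r)$. Now Proposition \ref{obstruction} and (\ref{taylor}) imply
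$$C^kM(2r)^{k-1}\ge\exp(-C_0r^{-a})=\exp(-C_0c_4^{-a}k).$$
Therefore $M\ge c^k(k!)^{1/a}$. For large $k$ this exceeds $1$, and the lower bound follows. In particular, no derivative of $\rho$ vanishes identically on $I$. Hence the bound holds for all $k\ge1$ with a smaller $c$.
\end{proof}

In the Ising case, the spontaneous magnetization is $m^*:=m(0+)=\pi\rho(0)$. Dyson \cite{D} proved for $b=2$ that it is positive for large $\beta$. The point $x_0=0$ in Theorem \ref{natural-boundary} and Proposition \ref{upper} gives:

\begin{corollary}\label{isakov}
Consider Dyson's hierarchical Ising model with $1<\alpha<2$ and any $\beta$ with $m^*>0$. Then $m$ is smooth on $[0,\infty[$ with $|m^{(k)}(0+)|\le C^k(k!)^{1/(2-\alpha)}$ for $k\ge1$. However, neither $m$ nor the free energy can be continued analytically from $h>0$ to a neighborhood of $h=0$.
\end{corollary}

\begin{remark}
\begin{enumerate}
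\item[(1)] The exponent in (\ref{two-sided}) is the one suggested by the droplet heuristics of \cite{A, F}. Reversing a block of $L=b^n$ spins costs an energy of order $L^{2-\alpha}$, and $\sup_LL^ke^{-cL^{2-\alpha}}$ is $(k!)^{1/(2-\alpha)}$ up to exponential factors. Theorem \ref{gevrey} shows that this exponent is correct on every interval with $\rho>0$, also above the critical temperature.
\item[(2)] The lower bound in (\ref{two-sided}) concerns maxima over intervals. Unlike \cite{I}, we give no lower bound for the derivatives at the single point $h=0$. In particular, Corollary \ref{isakov} does not assert that the Taylor series there diverges.
\end{enumerate}
\end{remark}

\begin{thebibliography}{BBCKK}

\bibitem[A]{A} A.F. Andreev, Singularity of thermodynamic quantities at a first order phase transition point. \textit{Soviet Phys. JETP} 18 (1964), 1415--1416.

\bibitem[AJJMM]{AJJMM} M. Assis, J.L. Jacobsen, I. Jensen, J.-M. Maillard, B.M. McCoy, Analyticity of the Ising susceptibility: an interpretation. \textit{J. Phys. A: Math. Theor.} 50 (2017), 365203.

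\bibitem[B]{B} P. Biane, On the free convolution with a semi-circular distribution. \textit{Indiana Univ. Math. J.} 46 (1997), 705--718.

\bibitem[BBCKK]{BBCKK} M. Biskup, C. Borgs, J.T. Chayes, L.J. Kleinwaks, R. Koteck\'y, Partition function zeros at first-order phase transitions: a general analysis. \textit{Comm. Math. Phys.} 251 (2004), 79--131.

\bibitem[BLR]{BLR} P. Bleher, M. Lyubich, R. Roeder, Lee-Yang zeros for the DHL and 2D rational dynamics, I. Foliation of the physical cylinder. \textit{J. Math. Pures Appl.} 107 (2017), 491--590.

\bibitem[CHJR]{CHJR} I. Chio, C. He, A.L. Ji, R.K.W. Roeder, Limiting measure of Lee-Yang zeros for the Cayley tree. \textit{Comm. Math. Phys.} 370 (2019), 925--957.

\bibitem[D]{D} F.J. Dyson, Existence of a phase-transition in a one-dimensional Ising ferromagnet. \textit{Comm. Math. Phys.} 12 (1969), 91--107.

\bibitem[F]{F} M.E. Fisher, The theory of condensation and the critical point. \textit{Physics} 3 (1967), 255--283.

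\bibitem[FP]{FP} S. Friedli, C.-E. Pfister, On the singularity of the free energy at a first order phase transition. \textit{Comm. Math. Phys.} 245 (2004), 69--103.

\bibitem[HHW]{HHW} T. Hara, T. Hattori, H. Watanabe, Triviality of hierarchical Ising model in four dimensions. \textit{Comm. Math. Phys.} 220 (2001), 13--40.

\bibitem[HL]{HL} J. Huang, B. Landon, Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials. \textit{Probab. Theory Relat. Fields} 175 (2019), 209--253.

\bibitem[I]{I} S.N. Isakov, Nonanalytic features of the first order phase transition in the Ising model. \textit{Comm. Math. Phys.} 95 (1984), 427--443.

\bibitem[K]{K} Z. Kabluchko, Lee-Yang zeroes of the Curie-Weiss ferromagnet, unitary Hermite polynomials, and the backward heat flow. \textit{Ann. Henri Lebesgue} 8 (2025), 1--34.

\bibitem[LY]{LY} T.D. Lee, C.N. Yang, Statistical theory of equations of state and phase transitions II. Lattice gas and Ising model. \textit{Phys. Rev.} 87 (1952), 410--419.

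\bibitem[V]{V} M. Voit, On the differential equations of frozen Calogero-Moser-Sutherland particle models. Preprint, arXiv, December 2023.

\end{thebibliography}
\end{document}
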